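# How Features Transfer to Arbitrarily Many Unseen Classes: A Minimax Analysis in a Two-Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Features trained on $K$ classes are routinely used to tell apart $G\gg K$ classes that were never seen. Existing guarantees deteriorate as $G$ grows. We determine when this dependence can be removed. Suppose that some two-layer ReLU network with input dimension $d$ and width $N\ge d$ keeps different classes $\rho$ times farther apart than samples of the same class. The class distributions are otherwise arbitrary. Up to logarithmic factors, there is a phase transition at $\rho\approx\sqrt d$. Below it, the number of training classes that any algorithm needs in the worst case grows like $\sqrt G$. Above it, $\min\{\sqrt{NdG},\,Nd^2\}$ classes are necessary and sufficient for high Recall@1. Thus about $Nd^2$ classes, with two samples each, serve every $G$. The features that achieve this maximize information under a penalty on within-class variance, and can be grown one neuron at a time. They are about $d$ times wider than is needed to fit the classes, and we prove that this excess is unavoidable. The upper bounds extend to any architecture.

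## 1 Introduction

Face recognition, product search and fine-grained retrieval share one recipe. A network is trained on some classes, its features are frozen, and samples of other classes are compared by their distance in feature space. The unseen classes often outnumber the training classes by orders of magnitude. Success is measured by *Recall@1*, the fraction of queries whose nearest neighbor has the right class.

Yoo et al. (2025) asked under which conditions this recipe works. For a two-layer network after one gradient step, they expressed the expected *Cohesion* and *Separability* of two unseen Gaussian classes through their alignment with the training data. Their experiments show that Recall@1 improves as related training classes are added. Their theory does not bound Recall@1 or say how many classes are enough. We take up that question:

> **How many training classes** does it take to cluster $G$ unseen classes, and **can a fixed number of them serve every $G$?**

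There is a simple reason to expect that no fixed number can. Suppose each class has one look-alike. A random set of $K$ out of $K+G$ classes contains about $K^2/G$ look-alike pairs. Once $G\gg K^2$, the learner sees none of the distinctions on which it will be tested.

We show that this obstacle can be overcome, and we identify when.

First, we study an objective that never compares two training classes. It asks the features to retain as much information about the input as possible while staying nearly constant on each class. A single network trained this way separates almost everything that *any* nearly class-invariant network of a given size could separate (Section 3). Its Recall@1 guarantee therefore does not involve $G$ (Section 4.1).

Second, we prove lower bounds for all algorithms in the two-layer ReLU model (Section 4.2). Let $\rho$ be a ratio of between-class to within-class distance that some network of width $N$ attains on the population. For a small constant error, $N\ge d$ and $G\gg Nd$, the results are as follows, with logarithmic factors suppressed.

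| Ratio | Minimax number of training classes |
|---|---|
| $2\le\rho=O(1)$ | $\sqrt{NdG}$ |
| $2\le\rho\ll\sqrt d$ | between $\sqrt{NdG}/\rho$ and $\sqrt{NdG}$ |
| $\rho\gg\sqrt d$ | $\min\{\sqrt{NdG},\,Nd^2\}$ |

Third, we show that reaching $G\ge K^2$ requires width about $Nd$, although width $N$ represents a perfect solution (Section 4.3).

In summary:

- We bound the Recall@1 error on unseen classes independently of their number. To our knowledge this is the first distribution-free guarantee of this kind for learned nonlinear features.
- We locate the threshold $\rho\approx\sqrt d$ at which such a guarantee becomes possible.
- We show that the number of classes and the width used by our learner are both optimal up to logarithmic factors. For wide networks and $\rho=\infty$, so is its error rate.

### 1.1 Related Works

**Feature Learning in Two-Layer Networks.** Ba et al. (2022), Dandi et al. (2024) and Yoo et al. (2025) describe the features produced by one gradient step. We keep their architecture and ask what any training procedure can achieve.

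**Neural Collapse and Transfer.** The closest earlier guarantee is due to Galanti et al. (2022), who derive transfer to new classes from neural collapse (Papyan et al., 2020). Luthra et al. (2026) study a directional variant. The bound of Galanti et al. is $G-1$ times a sum that includes a norm-based complexity term of order $K^{-1/2}$. It thus requires $K\gg G^2$, as well as many samples per class. Experiments suggest that collapse can also harm transfer (Kornblith et al., 2021; Hui et al., 2022), and that concatenating independently trained features helps (Zhang and Bottou, 2023). Our results give a worst-case explanation of why redundant features are useful.

**Contrastive Learning and Meta-Learning.** Contrastive bounds use as many negatives in training as in testing (Arora et al., 2019; Lei et al., 2023), or need a data pool that grows with that number (Hieu and Ledent, 2025). Whiteley (2026) studies similarity search under the InfoNCE loss. Meta-learning bounds (Baxter, 2000; Aliakbarpour et al., 2024) use many training tasks distributed like the test task. Here there is one training task, and the test task may be far larger.

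**Origins of the Method.** Combining information with invariance is an old principle (Linsker, 1988; Becker and Hinton, 1992; Wang and Isola, 2020; Bardes et al., 2022). So is growing a network neuron by neuron (Bengio et al., 2005; Bach, 2017). Our main proof is an entropy-increment argument in the spirit of Tao (2006). It was suggested by Haussler's (1995) proof of the packing lemma, and it pays a product of primal and dual complexities, as in Moran and Yehudayoff (2016). Proposition 4.3 combines birthday counting with a version of Stone's (1977) lemma. Theorem 4.8 parallels the law of robustness of Bubeck and Sellke (2021), where a different goal also costs a factor $d$ in size.

## 2 Problem Statement

**Notations.** Write $[k]=\{1,\dots,k\}$, $\lVert\cdot\rVert$ for the Euclidean norm and $\oplus$ for concatenation. Let $\sigma(t)=\max(t,0)$. The positive constants $C$ and $c$ are absolute and may change between occurrences.

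**Training Data.** A *population* is any list of $n=K+G$ distributions on an input set $\mathcal X$, called classes, with $G\ge K\ge2$. Class $k$ supplies two independent samples, a query $x_k$ and a match $y_k$. A uniformly random set of $K$ classes is used for training, and the other $G$ are unseen.

A *learner* maps the training data, possibly at random, to a dissimilarity $s:\mathcal X^2\to\mathbb R$. A feature map $\Phi$ gives $s(x,x')=\lVert\Phi(x)-\Phi(x')\rVert$. Our upper bounds use only the two samples of each training class. Our lower bounds hold even if the learner is given the training distributions themselves.

**Clustering Criterion.** An unseen class $k$ *fails* if some sample $x'$ of another unseen class has $s(x_k,x')\le s(x_k,y_k)$. Let $\mathrm{Err}$ be the fraction of unseen classes that fail, so that Recall@1 is $1-\mathrm{Err}$. Breaking ties at random would change the expected error by at most a factor of two.

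**Network Structure.** Let $\mathcal D$ be a finite set of at least two maps from $\mathcal X$ to Euclidean spaces, called *units*. A *network of width $t$* is a concatenation $g_1\oplus\dots\oplus g_t$ of units, with repetitions allowed. We compete with networks of width $N$, whose description length is at most
$$D\triangleq N\log(|\mathcal D|+1).$$
In a two-layer model, the units are neurons $\sigma(w^\top x)$ with finite-precision weights. For any other architecture, one may take whole networks as units and set $N=1$.

**Assumption 2.1 (Input Entropy).** The learner knows a finite set $Z\subseteq\mathcal X$ with the following property. For each $x\in\mathcal X$ there is $z\in Z$ such that $\lVert g(x)-g(z)\rVert^2\le1/(NK)$ for all $g\in\mathcal D$. Put $H\triangleq\max\{1,\log|Z|\}$.

For digital inputs one can take $Z=\mathcal X$. For bounded inputs in $\mathbb R^d$ and Lipschitz units, a grid makes $H$ equal to $d$ times a logarithm.

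**Optimization Problem.** For a network $\Phi$, define
$$p_x^\Phi\triangleq\mathcal N(\Phi(x),I),\qquad \bar p^{\,\Phi}\triangleq\frac1{|Z|}\sum_{z\in Z}p_z^\Phi,\qquad I_\Phi(x)\triangleq\mathrm{KL}\big(p_x^\Phi\,\big\Vert\,\bar p^{\,\Phi}\big).$$
Thus $I_\Phi(x)$ measures how well a noisy copy of the feature singles out $x$ among all possible inputs. It is zero for the empty network. With sums over the training classes, put
$$\hat V(\Phi)\triangleq\frac1K\sum_k\lVert\Phi(x_k)-\Phi(y_k)\rVert^2,\qquad \hat U(\Phi)\triangleq\frac1K\sum_k\min\big\{1,\lVert\Phi(x_k)-\Phi(y_k)\rVert^2\big\}.$$
Given $\varepsilon\in[1/K,1]$, the objective for a network of width $t$ is
$$\Psi(\Phi)\triangleq\underbrace{\frac1{2K}\sum_k\big(I_\Phi(x_k)+I_\Phi(y_k)\big)}_{\text{information}}-\underbrace{\frac H\varepsilon\,\hat U(\Phi)}_{\text{within-class variance}}-\underbrace{\frac\varepsilon N\,t}_{\text{width}}.\tag{1}$$
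We will not need a global maximizer.

**Definition 2.2 (Stable Network).** A network $\Phi$ is *stable* if $\Psi(\Phi)\ge0$ and $\Psi(\Phi\oplus g)\le\Psi(\Phi)$ for every unit $g$.

**Lemma 2.3 (Width Bound).** *If $\Psi(\Phi)\ge0$, then $\Phi$ has width at most $2HN/\varepsilon$, and $\hat U(\Phi)\le\varepsilon$.*

In particular, one can start from the empty network and add any unit that increases $\Psi$. After at most $2HN/\varepsilon$ additions, the network is stable.

## 3 Information Decomposition

This section relates the information gained by adding a unit to the distances that the current network fails to preserve.

**Definition 3.1 (Information Gain).** For a unit $g$ and a network $f=g_1\oplus\dots\oplus g_N$, let
$$\Delta^\Phi_g(x)\triangleq I_{\Phi\oplus g}(x)-I_\Phi(x),\qquad \Delta^\Phi_f(x)\triangleq\sum_{i=1}^N\Delta^\Phi_{g_i}(x).$$

**Lemma 3.2 (Two-Point Inequality).** *Every gain is nonnegative. If $\lVert\Phi(x)-\Phi(x')\rVert\le2$, then*
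$$\Delta^\Phi_f(x)+\Delta^\Phi_f(x')\ge\frac1{25}\min\big\{1,\lVert f(x)-f(x')\rVert^2\big\}.$$

This inequality is what removes the dependence on $G$. A confusion between two classes is a property of a pair of classes, and the relevant pairs may be too rare to observe. The lemma shows that each confusion forces a large gain at one of the two inputs. The gain is a property of a single input, so $K$ training classes can measure it.

**Theorem 3.3 (Universal Cohesion and Separability).** *Let $\mu$ be a law on pairs of inputs. Suppose that the $K$ training pairs are independent draws from $\mu$, or that $\mu$ is uniform on a finite list from which they are drawn without replacement.*

*Under Assumption 2.1, the following holds with probability at least $1-\delta$, simultaneously for every stable $\Phi$ and every network $f$ of width $N$. There is a set $\mathcal G=\mathcal G(\Phi,f)$ of pairs with*
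$$\mu(\mathcal G^c)\le202\Big[\varepsilon+\frac H\varepsilon\Big(\hat V(f)+\frac DK\Big)\Big]+\frac{2\log(1/\delta)}K\tag{2}$$
*that has two properties.*

- ***Cohesion.*** *If $(x,y)\in\mathcal G$, then $\lVert\Phi(x)-\Phi(y)\rVert\le1$.*
- ***Separability.*** *If $x$ and $x'$ each occur in some pair of $\mathcal G$, and $\lVert f(x)-f(x')\rVert\ge1$, then $\lVert\Phi(x)-\Phi(x')\rVert>2$.*

Lemmas 2.3 and 3.2 and Theorem 3.3 are proved in Appendix A.

**Note 3.4 (Meaning of Universality).** Many networks $f$ may be nearly constant on the training classes, and the data need not reveal which of them separates the unseen classes. The theorem says that the learner does not have to choose. One network $\Phi$ inherits the separating power of each of them.

## 4 Feature Analysis

### 4.1 Clustering Criteria Analysis

**Corollary 4.1 (Transfer to Any Number of Classes).** *Suppose that some network $f^*$ of width $N$ keeps the supports of distinct classes at distance at least $1$, and that $\frac1n\sum_{k=1}^n\mathbb E\lVert f^*(x_k)-f^*(y_k)\rVert^2\le V$. Set $\varepsilon=\min\{1,\sqrt{H(V+D/K)}\}$. Under Assumption 2.1, every learner that returns a stable network satisfies*
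$$\mathbb E\,\mathrm{Err}\le C\sqrt{H\Big(V+\frac DK\Big)}.\tag{3}$$
*If the separation holds only after deleting $\eta n$ classes, the bound increases by at most $6\eta$.*

The unseen classes need not come from a random split. The only train-unseen similarity required concerns one class at a time.

**Corollary 4.2 (Train-Unseen Similarity).** *Let the training pairs be independent draws from $\mu$, and let $f^*$ of width $N$ satisfy $\mathbb E_\mu\lVert f^*(x)-f^*(y)\rVert^2\le V$. Take any number of unseen pairs, independent of the training data but arbitrarily dependent on each other. Assume that $f^*$ keeps samples from distinct unseen pairs at distance at least $1$.*

*Suppose that the law $\mu'$ of a uniformly chosen unseen pair satisfies $\mu'(A)\le w\,\mu(A)+\eta$ for all measurable $A$. Then the learner of Corollary 4.1 has*
$$\mathbb E\,\mathrm{Err}\le Cw\sqrt{H(V+D/K)}+3\eta.$$

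For comparison, we record what follows from fitting the training classes alone. Given a network $f$, let $r_k=\lVert f(x_k)-f(y_k)\rVert$. Two classes *conflict* if, for one of them, say $k$, a sample of the other is mapped within distance $\frac32r_k$ of $f(x_k)$. Let $\tau(f)$ be the least number of training classes whose deletion removes all conflicts among training classes.

**Proposition 4.3 (Transfer from Collapse Alone).** *With probability at least $1-\delta$, every network $f$ of width $N$ satisfies*
$$\mathrm{Err}\le C\,\frac G{K^2}\Big(\tau(f)+D+\log\frac1\delta\Big).$$

The proofs are in Appendix B. Proposition 4.3 covers any trained classifier of width $N$ whose training features collapse. It is informative only for $G\ll K^2/D$, whereas (3) holds for all $G$.

### 4.2 Class Complexity Analysis

We now specialize to two-layer ReLU features with real weights. For $\Lambda\ge1$, let
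$$\mathcal X=[-\Lambda,\Lambda]^d,\qquad\mathcal F=\big\{x\mapsto\sigma(W^\top x):W\in[-\Lambda,\Lambda]^{d\times N}\big\},\qquad\ell=\log(\Lambda KNd).$$

**Definition 4.4 (Collapsible Population).** For $\rho\in[2,\infty]$, a population is *$\rho$-collapsible* if some $f^*\in\mathcal F$ maps the support of each class to a set of diameter at most $1/\rho$, and keeps distinct classes at distance at least $1$. The minimax error is
$$\mathcal E(K,G,\rho)\triangleq\inf_{\text{learners}}\ \sup_{\rho\text{-collapsible populations}}\mathbb E\,\mathrm{Err}.$$

The lower bounds use the following condition. Its last part only makes the range of inputs and weights polynomially large.

**Condition 4.5.** $G\ge20K$, $N\ge d\ge C\log N$, $N\ge 2$, and $\Lambda\ge8ndN^2$.

**Theorem 4.6 (Phase Transition).** *For all $\rho\ge2$,*
$$\mathcal E(K,G,\rho)\le C\min\Bigg\{\frac{\ell NdG}{K^2},\ \ \frac{\sqrt{\ell d}}\rho+\ell\sqrt{\frac{Nd^2}K}\Bigg\}.\tag{4}$$
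*Under Condition 4.5, the following lower bounds hold.*

*(a) If $\rho\le c\sqrt{d/\log K}$, then*
$$\mathcal E(K,G,\rho)\ge c\min\Big\{1,\ \frac{NdG}{\rho^2K^2\log K}\Big\}.$$

*(b) For every $\rho\le\infty$,*
$$\mathcal E(K,G,\rho)\ge c\min\Big\{1,\ \frac{NdG}{K^2},\ \frac{Nd^2}{K\log N}\Big\}.$$

*(c) For every $\rho\le\infty$, if $G\ge K^2$ and $Nd^2\le K\le cN^3/\log^2N$, then*
$$\mathcal E(K,G,\rho)\ge c\sqrt{Nd^2/K}.$$

The proof is in Appendix C. The first term of (4) and part (a) give the first two rows of the table in Section 1. Both terms of (4) and part (b) give the third row. Part (c) shows that the square-root rate in (3) cannot be improved.

**Note 4.7 (Reading the Transition).** Take $N\asymp d$, as in the proportional regime of Yoo et al., and ignore logarithms. If $\rho\gg\sqrt d$, then $K\gg d^2$ training classes serve about $(K/d)^2$ unseen classes until $K$ reaches $d^3$. From that point on, they serve any number. If $\rho\ll\sqrt d$, then $G=20K^2$ unseen classes defeat every learner as long as $K\le e^{cd/\rho^2}$.

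### 4.3 Network Size Analysis

For constant $\varepsilon$, the stable network behind (4) has width $O(\ell Nd)$, while $f^*$ has width $N$. The next theorem shows that this excess is necessary.

**Theorem 4.8 (Overparameterization Is Necessary).** *Assume Condition 4.5 and $G\ge K^2+Nd$. Consider a learner of either of the following kinds:*

1. *its output is specified by at most $cNd^2/\log N$ bits, in any architecture;*
2. *its output is a two-layer ReLU feature map with arbitrary real weights and width at most $cNd/\log^2n$.*

*Then $\mathbb E\,\mathrm{Err}\ge c$ on some $\infty$-collapsible population.*

The proof is in Appendix D. Thus, for $d\gg\log^2n$, no way of training a network of width $N$ reaches $K^2+Nd$ unseen classes in the worst case. This holds even though such a network can represent a perfect solution and can achieve exact collapse on the training classes. The learner must keep invariant features that its training task does not need.

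## 5 Conclusion

We have determined when features learned from a fixed number of classes can cluster arbitrarily many others. For two-layer networks, this is possible when the classes can be collapsed by a ratio above roughly $\sqrt d$, and impossible in the worst case below it. The cost is about $Nd^2$ training classes and about $Nd$ neurons. One objective, information maximization under a within-class variance penalty, attains both.

### 5.1 Limitations and Future Works

*First*, the results are statistical. The number of neuron insertions is polynomial, but evaluating (1) and finding a neuron may take time exponential in $d$. We do not show that gradient descent on the softmax loss finds a stable network. *Second*, the upper and lower error bounds differ by a factor $\rho^2$ for $1\ll\rho\ll\sqrt d$, and by logarithms throughout. *Finally*, the lower bounds are worst-case. Natural data may need far fewer classes, and we have not tested the objective experimentally.

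## A Proof of Theorem 3.3

**Lemma A.1 (Sampling).** *Let $X=\sum_iX_i$ be a sum of indicators. Suppose that they are independent, or that $X_i=\mathbf 1[A_i\subseteq S]$ for disjoint sets $A_i\subseteq[n]$ and a uniform $K$-subset $S$. Given at most $e^L$ such sums, with probability at least $1-\delta$ all of them satisfy*
$$\mathbb EX\le2\big(X+L+\log(1/\delta)\big).$$

*Proof.* The variables $\mathbf 1[k\in S]$ are negatively associated. Hence, for nonnegative nonincreasing functions of disjoint groups of them, the expectation of the product is at most the product of the expectations (Joag-Dev and Proschan, 1983). In both cases, therefore,
$$\mathbb Ee^{-X}\le\prod_i\big(1-(1-e^{-1})\mathbb EX_i\big)\le e^{-\mathbb EX/2}.$$
Markov's inequality gives $\mathbb P(\mathbb EX/2-X\ge r)\le e^{-r}$. A union bound finishes the proof. ∎

*Proof of Lemma 2.3.* Let $\Phi$ have width $t$. Given $x$, take $z$ from Assumption 2.1. Since $\bar p^{\,\Phi}\ge p_z^\Phi/|Z|$,
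$$I_\Phi(x)\le\log|Z|+\tfrac12\lVert\Phi(x)-\Phi(z)\rVert^2\le H+\frac t{2NK}\le H+\frac{\varepsilon t}{2N}.$$
Hence $0\le\Psi(\Phi)\le H-\frac H\varepsilon\hat U(\Phi)-\frac{\varepsilon t}{2N}$, which gives both claims. ∎

*Proof of Lemma 3.2.* Fix a unit $g$. The law $p_x^{\Phi\oplus g}$ is the product of $p_x^\Phi$ and $p_x^g$. The mixture $\bar p^{\,\Phi\oplus g}$ has first marginal $\bar p^{\,\Phi}$. Let $R_u$ be the conditional law of its second component given that the first equals $u$. This law does not depend on $x$. The chain rule for relative entropy gives
$$\Delta_g^\Phi(x)=\int\mathrm{KL}(p_x^g\,\Vert\,R_u)\,p_x^\Phi(du)\ge0.\tag{5}$$

Two Gaussians with identity covariance and means at distance $r$ have total variation distance $\mathbb P(|\xi|\le r/2)$, where $\xi\sim\mathcal N(0,1)$. This is increasing and concave in $r$, so it is at least $0.38\min\{1,r\}$. Put $r_g=\lVert g(x)-g(x')\rVert$. By Pinsker's inequality and the triangle inequality, for every $u$,
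$$\mathrm{KL}(p_x^g\Vert R_u)+\mathrm{KL}(p_{x'}^g\Vert R_u)\ge2\,\mathrm{TV}(p_x^g,R_u)^2+2\,\mathrm{TV}(p_{x'}^g,R_u)^2\ge0.38^2\min\{1,r_g^2\}.$$

If $\lVert\Phi(x)-\Phi(x')\rVert\le2$, the measure $\min(p_x^\Phi,p_{x'}^\Phi)$ has mass at least $\mathbb P(|\xi|>1)>0.31$. Integrate the last display against this measure and use (5). Since $0.31\cdot0.38^2>1/25$,
$$\Delta_g^\Phi(x)+\Delta_g^\Phi(x')\ge\tfrac1{25}\min\{1,r_g^2\}.$$
Now sum over the units of $f$, and use $\sum_g\min\{1,r_g^2\}\ge\min\{1,\sum_gr_g^2\}$. ∎

*Proof of Theorem 3.3.* Define
$$\mathcal G(\Phi,f)=\Big\{(x,y):\ \lVert\Phi(x)-\Phi(y)\rVert\le1,\ \ \Delta_f^\Phi(x)<\tfrac1{50},\ \ \Delta_f^\Phi(y)<\tfrac1{50}\Big\}.$$
Cohesion holds by definition, and Separability is the contrapositive of Lemma 3.2. It remains to prove (2).

**Training pairs.** Let $\Phi$ be stable. For each unit $g$ we have $\hat U(\Phi\oplus g)\le\hat U(\Phi)+\hat V(g)$. So $\Psi(\Phi\oplus g)\le\Psi(\Phi)$ implies
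$$\frac1{2K}\sum_k\big(\Delta_g^\Phi(x_k)+\Delta_g^\Phi(y_k)\big)\le\frac\varepsilon N+\frac H\varepsilon\hat V(g).$$
Sum this over the $N$ units of $f$, noting that $\hat V$ is additive under concatenation. The average of $\Delta^\Phi_f$ over the $2K$ training samples is then at most $\varepsilon+\frac H\varepsilon\hat V(f)$. By Markov's inequality and Lemma 2.3, the fraction of training pairs outside $\mathcal G(\Phi,f)$ is at most
$$\hat U(\Phi)+100\Big(\varepsilon+\frac H\varepsilon\hat V(f)\Big)\le101\varepsilon+100\,\frac H\varepsilon\hat V(f).$$

**All pairs.** For fixed $(\Phi,f)$, the set $\mathcal G(\Phi,f)$ does not depend on the training data. By Lemma 2.3, only networks $\Phi$ of width at most $2HN/\varepsilon$ can be stable. The number of relevant pairs $(\Phi,f)$ is therefore at most
$$(|\mathcal D|+1)^{2HN/\varepsilon+N}\le e^{3HD/\varepsilon}.$$
Apply Lemma A.1 to the number of training pairs outside $\mathcal G(\Phi,f)$, whose mean is $K\mu(\mathcal G^c)$. This gives (2). ∎

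## B Proof of Clustering Criteria Analysis

*Proof of Corollaries 4.1 and 4.2.* We may assume $\varepsilon<1$, since otherwise the bounds are trivial. Call a class *good* if its pair lies in $\mathcal G(\Phi,f^*)$ and it is not one of the deleted classes. Call it *bad* otherwise.

Samples of distinct good classes are more than $2$ apart under $\Phi$, and the query of a good class is within distance $1$ of its match. So a good class can fail only if a sample of a bad unseen class lies within distance $1$ of its query. By the triangle inequality, each such sample is that close to at most one good query. Each class has two samples, so
$$\#\{\text{failures}\}\le3\,\#\{\text{bad unseen classes}\}.\tag{6}$$

For Corollary 4.1, condition on all $2n$ samples and let $\mu$ be uniform on the $n$ pairs. In both corollaries $\mathbb E\hat V(f^*)\le V$, so integrating the tail bound (2) gives
$$\mathbb E\,\mu(\mathcal G^c)\le202\Big[\varepsilon+\frac H\varepsilon\Big(V+\frac DK\Big)\Big]+\frac2K\le406\,\varepsilon.$$
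In Corollary 4.1, there are at most $n(\mu(\mathcal G^c)+\eta)$ bad classes, and $n\le2G$. In Corollary 4.2, given the trained network, the expected fraction of bad unseen classes is $\mu'(\mathcal G^c)\le w\mu(\mathcal G^c)+\eta$. Both claims follow from (6). ∎

*Proof of Proposition 4.3.* Condition on all samples. For each $f$, fix a maximum matching in the conflict graph on all $n$ classes, and let $\nu$ be its size. At most $\tau(f)$ of its edges lie inside the training set. By Lemma A.1, with probability at least $1-\delta$, every $f$ satisfies
$$\nu\,\frac{K(K-1)}{n(n-1)}\le2\Big(\tau(f)+D+\log\frac1\delta\Big).\tag{7}$$

Unmatched classes do not conflict with each other. So if an unmatched class $k$ fails, some sample $x'$ of a matched class satisfies $\lVert f(x_k)-f(x')\rVert\le r_k$.

Suppose that one $x'$ has this property for $h\ge2$ unmatched classes, and put $u_k=f(x_k)-f(x')$. The absence of conflicts gives $\lVert u_k-u_l\rVert^2>\frac98(\lVert u_k\rVert^2+\lVert u_l\rVert^2)$. Therefore
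$$h\sum_k\lVert u_k\rVert^2\ge\sum_{k<l}\lVert u_k-u_l\rVert^2>\frac98(h-1)\sum_k\lVert u_k\rVert^2,$$
which forces $h\le8$. The $2\nu$ matched classes have $4\nu$ samples, so there are at most $2\nu+32\nu$ failures. Divide by $G$, and use (7) and $n\le2G$. ∎

## C Proof of Theorem 4.6

### C.1 Upper Bound

Let $\gamma=1/(50KNd\Lambda)$. Take as units the neurons $\sigma(w^\top x)$ with $w\in\gamma\mathbb Z^d\cap[-2\Lambda,2\Lambda]^d$, and let $Z=\gamma\mathbb Z^d\cap\mathcal X$. Rounding an input toward zero changes each unit by at most $1/(25KN)$. So Assumption 2.1 holds, with $H\le C\ell d$ and $D\le C\ell Nd$.

Let $f^*$ witness collapsibility. Round the weights of $2f^*$ toward zero to obtain a network $f$ of width $N$ with $\lVert f-2f^*\rVert\le1/(50K)$ on $\mathcal X$. Under $f$, distinct classes are at distance at least $1.96$, and each class has diameter at most $2/\rho+1/(25K)\le1.04$.

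In particular $\tau(f)=0$. A learner can therefore return a network of width $N$ with $\tau=0$. Integrating the tail bound of Proposition 4.3 gives the first term of (4). Corollary 4.1 with $V=8/\rho^2+1/K$ gives the second. ∎

### C.2 A General Lower Bound

We build populations from small groups of classes. Each group hides a secret that is needed to separate its classes, and a single class reveals little about that secret.

**Definition C.1 (Gadget).** A *gadget* consists of a set $\mathcal A$ of $J$ secrets and a finite set $\mathcal S$ of states. For each $b\in\mathcal A$, it specifies a random list $(S_1,\dots,S_m)$ of subsets of $\mathcal S$, each with one or two elements. We require two properties.

- **Hiding.** For each $r$ and $S$, the probability $\mathbb P_b(S_r=S)$ takes at most one nonzero value as $b$ varies. Let $E_r(S)$ be the set of secrets for which it is zero. We say that these secrets are *excluded*. For every $b$, we have $\sum_r\mathbb E_b|E_r(S_r)|\le4$.
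- **Confusion.** Let $s:\mathcal S^2\to\mathbb R$ be any function, and let $b$ be uniform on any set $\mathcal A'$ of at least $3J/4$ secrets. With probability at least $1/4$, there are $x,y\in S_1$ and $y'\in S_2\cup\dots\cup S_m$ with $s(x,y')\le s(x,y)$.

Given a gadget and an integer $P\ge1$, put
$$B=1+\Big\lfloor\min\Big\{\frac{n^2}{4m^2K^2},\ \frac{nJ}{128K}\Big\}\Big\rfloor,\qquad T=\min\{\lfloor n/m\rfloor,\ PB\}.$$
Divide $T$ *blocks* among $P$ *parts* in a fixed way, with at most $B$ blocks in each part. Give each part $p$ an independent uniform secret $b_p$. Fill each of its blocks with an independent draw of the gadget with secret $b_p$.

Encode each pair (block, state) as an input by a map that does not depend on the secrets. Each set $S_r$ becomes a class, namely the uniform distribution on its encoded states. Add fixed point masses, called *fillers*, to reach $n$ classes.

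**Lemma C.2.** *Suppose that $G\ge2mK$ and that this random population is $\rho$-collapsible with probability at least $0.999$. Then*
$$\mathcal E(K,G,\rho)\ge c\min\Big\{\frac1m,\ \frac{PG}{m^2K^2},\ \frac{PJ}K\Big\}.$$

*Proof.* Fix a learner, and fix a block in some part $p$. Consider three events:

1. the block has a class in the training set;
2. some other block of part $p$ has at least two classes in the training set;
3. the training classes from the other blocks of part $p$ exclude more than $J/4$ secrets in total.

The first has probability at most $mK/n\le1/2$. The second has probability at most $(B-1)\frac{m^2}2(K/n)^2\le1/8$. By Hiding and Markov's inequality, the third has probability at most $16(B-1)K/(nJ)\le1/8$. So with probability at least $1/4$, none of them occurs.

Condition on the split, the training classes with their positions and samples, and the learner's randomness. This fixes the output $s$ and determines the three events. Suppose that none occurs. The observed classes of part $p$ then lie in different blocks, so they are independent given $b_p$. By Hiding, the posterior of $b_p$ is uniform on the secrets that are not excluded, of which there are at least $3J/4$. Given $b_p$, our block is a fresh draw of the gadget.

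By Confusion, the block contains a triple $x,y,y'$ with $s(x,y')\le s(x,y)$ with probability at least $1/4$. Given the block, with probability at least $1/8$ the samples of its first class are $(x,y)$ and $y'$ is sampled by another of its classes. The first class then fails.

Let $Y\le T$ be the number of blocks whose first class is unseen and fails. We have shown that $\mathbb EY\ge T/128$. Populations that are not collapsible contribute at most $T/1000$ to this mean. So some collapsible population has $\mathbb E\,\mathrm{Err}\ge cT/G$, which gives the claim. ∎

### C.3 Proof of Part (a)

Let $q=\lceil24\rho^2\log K\rceil$. The assumption on $\rho$ gives $q\le d/2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^q$ have inner product larger than $q/(2\rho)$ in absolute value with probability at most $2K^{-3}$. Hence there is a set $\mathcal A\subseteq\{\pm1\}^q$ of $J=K$ vectors with
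$$|\langle a,a'\rangle|\le\frac q{2\rho}\qquad\text{for distinct }a,a'\in\mathcal A.$$

**Gadget.** Let $m=2$ and $L=qJ$. Given $b$, draw $z$ uniformly from $[L]^q$ and, independently, $a$ uniformly from $\mathcal A\setminus\{b\}$. Set
$$S_1=\{z,z+a\},\qquad S_2=\{z+b,z+b+a\}.$$

**Hiding.** A set $\{w,w+a\}$ determines $(w,a)$, because $-a\notin\mathcal A$. Every possible value of $S_1$ or $S_2$ has probability $L^{-q}/(J-1)$. The set $S_1$ excludes only $a$. So does $S_2$ whenever $z+b\in[2,L-1]^q$, and this fails with probability at most $2q/L=2/J$. The expected number of exclusions is thus at most $4$.

**Confusion.** We have $a\in\mathcal A'$ with probability $(|\mathcal A'|-1)/(J-1)\ge1/2$. On this event, $(a,b)$ is exchangeable and independent of $z$. So $s(z,z+b)\le s(z,z+a)$ holds with conditional probability at least $1/2$.

**Network.** Let $R=\lfloor(d-4)/q\rfloor$, and index the parts by $(\alpha,\beta)\in[R]\times[N-1]$. Give the blocks and fillers distinct labels $\iota\in[n]$. Encode a state $w$ of a block in part $(\alpha,\beta)$ as
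$$x=(1,\ \iota,\ \beta,\ \beta^2,\ v_1,\dots,v_R),\qquad v_\alpha=w,\quad v_{\alpha'}=0\ \text{ for }\alpha'\ne\alpha,$$
padded with zeros. Encode a filler as $(1,\iota,0,\dots,0)$.

One neuron outputs $\iota$, which separates different blocks and fillers. Let $\Gamma=2(L+2)$. For each $\beta'\in[N-1]$, add the neuron
$$\sigma\Big(\frac2q\sum_{\alpha'}\langle b_{(\alpha',\beta')},v_{\alpha'}\rangle+\Gamma\big(1-2(\beta-\beta')^2\big)\Big).$$
Its argument is linear in $x$, and all weights and inputs are at most $8ndN^2$ in absolute value.

The first term inside $\sigma$ has absolute value at most $\Gamma$. So on part $(\alpha,\beta)$, the neuron vanishes if $\beta'\ne\beta$, and equals $\Gamma+\frac2q\langle b_{(\alpha,\beta)},w\rangle$ if $\beta'=\beta$. Adding $a$ to $w$ changes this value by at most $1/\rho$, while adding the secret changes it by $2$. The population is therefore always $\rho$-collapsible.

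Since $P=R(N-1)\ge cNd/(\rho^2\log K)$ and $J=K$, Lemma C.2 gives (a). ∎

### C.4 Proof of Parts (b) and (c)

An $\infty$-collapsible population is $\rho$-collapsible for every $\rho$, so we take $\rho=\infty$.

A *word* is an element $u\in[M]^q$. A secret is a pair $a=(j,i)\in[q]\times[M]$, so $J=qM$. We say that $a$ is *on* in $u$ if $u_j=i$, and *off* otherwise. The next lemma shows that $N$ neurons can store about $Nd$ secrets.

**Lemma C.3 (Lookup Network).** *Let $d\ge16$, $q\le d/4$, $qM\le cN/\log(Nd)$ and $\Lambda\ge8ndN^2$. Put $P=\lfloor d/8\rfloor\lfloor N/48\rfloor$. There is a fixed encoding of triples $(\iota,p,u)\in[n]\times[P]\times[M]^q$ as inputs with the following property.*

*Let the secrets $b_p$ be independent, each taking any given value with probability at most $4/J$. With probability at least $0.999$, there is a network in $\mathcal F$ whose first neuron outputs $\iota$ and whose other neurons behave as follows. On inputs of part $p$, one of them equals $\mathbf 1[b_p\text{ is on in }u]$ and the rest vanish.*

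*Proof.* Let $R=\lfloor d/8\rfloor$ and $N'=\lfloor N/48\rfloor$, and write $p=(\alpha,\beta)\in[R]\times[N']$. Use the encoding
$$x=(1,\ \iota,\ u_1,\dots,u_q,\ u_1^2,\dots,u_q^2,\ v_1,\dots,v_R),\qquad v_{\alpha'}=\mathbf 1[\alpha'=\alpha]\,(1,\beta,\beta^2).$$
It has $2+2q+3R\le d$ coordinates.

Reserve $h=\lfloor(N-1)/J\rfloor\ge N/(2J)$ neurons for each secret. For fixed $\alpha$ and $a$, the probability that at least $h$ values of $\beta$ have $b_{(\alpha,\beta)}=a$ is at most
$$\binom{N'}h\Big(\frac4J\Big)^h\le\Big(\frac{4eN'}{Jh}\Big)^h\le2^{-h}.$$
There are at most $Nd$ pairs $(\alpha,a)$. By the assumption on $qM$, with probability at least $0.999$ this happens for none of them.

In that case, consider the $l$-th neuron reserved for $a=(j,i)$. For each $\alpha$, let $\beta_\alpha$ be the $l$-th value of $\beta$ with $b_{(\alpha,\beta)}=a$, or $0$ if there is no such value. Define the neuron as
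$$\sigma\Big(1-(u_j-i)^2-\sum_{\alpha'}\big\langle v_{\alpha'},(\beta_{\alpha'}^2,-2\beta_{\alpha'},1)\big\rangle\Big)=\sigma\big(1-(u_j-i)^2-(\beta-\beta_\alpha)^2\big).$$
Its argument is linear in $x$, with weights at most $2N^2$ in absolute value. It equals $1$ if $\beta=\beta_\alpha$ and $u_j=i$, and $0$ otherwise. Set all unused neurons to zero. ∎

**Gadget.** Let $M\ge8$ and $m=M+1$. A state is a pair (tag, word), with tags in $[m]$. For $a=(j,i)$, let $u^a$ be the word $u$ with its $j$-th letter set to $i$. Given $b$, proceed as follows.

1. Draw $(u,a)$ uniformly among the pairs such that $a$ is off in $u$, and $b$ has the same status in $u$ and $u^a$.
2. Independently, draw a uniform permutation $\pi$ of $[m]$ and a uniform index $r^*\in\{2,\dots,m\}$.
3. Put $w_{r^*}=u^b$. For every other $r\ge2$, draw $w_r$ uniformly among the words in which $b$ is off. Set $S_r=\{(\pi(r),w_r)\}$ for $r\ge2$.
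4. Set $S_1=\{(t,u),(t,u^a)\}$, where $t=\pi(r^*)$ if $b$ is off in $u$, and $t=\pi(1)$ otherwise.

The pair (tag, status of $b$) is constant on each $S_r$ and differs between any two of them. Give distinct labels $\iota\in[n]$ to the pairs (block, tag) and to the fillers. By Lemma C.3, the population is $\infty$-collapsible with probability at least $0.999$.

**Hiding.** In step 1, a word $u$ admits $J-q-1$ choices of $a$ if $b$ is off in $u$. It admits $(q-1)(M-1)$ choices if $b$ is on. So the letters of $u$ outside the coordinate of $b$ are independent and uniform. Hence $u^b$ is uniform among the words in which $b$ is on.

Each $r\ge2$ equals $r^*$ with probability $1/M$, so $w_r$ is uniform over all words. Its tag is uniform and independent of it. Thus $S_r$ excludes nothing.

The tag of $S_1$ is also uniform and independent of its words. These words form a uniform edge of the Hamming graph on $[M]^q$, among the edges that preserve the status of $b$. The number of such edges does not depend on $b$. Each edge changes the status of exactly two secrets, so $S_1$ excludes two secrets.

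**Confusion.** Let $\Omega$ be the event that $b$ is off in $u$ and $a\in\mathcal A'$. By the counts above, $b$ is off with probability at least $1-1/M\ge7/8$. Given such a word $u$, the secret $a$ is uniform on $J-q-1\ge3J/4$ values, of which at most $J/4$ lie outside $\mathcal A'$. Hence $\mathbb P(\Omega)\ge\frac78\cdot\frac23>\frac12$.

On $\Omega$, the triple $(u,a,b)$ is uniform among those in which $a$ and $b$ are distinct elements of $\mathcal A'$, both off in $u$. This law is symmetric in $a$ and $b$, and $t$ is independent of the triple. So
$$s\big((t,u),(t,u^b)\big)\le s\big((t,u),(t,u^a)\big)$$
holds with conditional probability at least $1/2$. Since $(t,u^b)\in S_{r^*}$, Confusion holds.

**Choice of parameters.** Under Condition 4.5 we have $\log(Nd)\le2\log N$ and $P\ge cNd$. Suppose that $q\le d/4$, $qM\le cN/\log N$ and $G\ge2(M+1)K$. Then Lemma C.2 gives
$$\mathcal E(K,G,\infty)\ge c\min\Big\{\frac1M,\ \frac{NdG}{M^2K^2},\ \frac{NdqM}K\Big\}.\tag{8}$$

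For (b), take $M=8$ and $q=\lfloor cd/\log N\rfloor\ge1$.

For (c), take $q=\lfloor d/4\rfloor$ and $M=\lceil8\sqrt{K/(Nd^2)}\,\rceil$. Then $qM\le3\sqrt{K/N}\le cN/\log N$. In particular $M\le N$, so $2(M+1)\le K$. Since $G\ge K^2$, the condition on $G$ holds, and the middle term of (8) is at least $1/M$. The other two terms are both of order $\sqrt{Nd^2/K}$. ∎

## D Proof of Theorem 4.8

**Population.** Let $k=\lfloor c_1d/\log N\rfloor\ge1$ for a small constant $c_1$. We use Lemma C.3 with $M=2$ and $q=2k$, so that $J=4k$. Index the letters of a word by $(j,i)\in[k]\times\{0,1\}$, and let $\phi_{j,i}$ flip letter $(j,i)$.

Give each of the $P$ parts $\lfloor n/(2P)\rfloor$ blocks of two classes, and add fillers. Since $n\ge Nd\ge2P$, the number of blocks satisfies $T\ge n/4\ge2K$.

For each part $p$, independently draw a uniform $\theta_p\in\{0,1\}^k$ and a uniform index $j_p\in[k]$. The letters $(j,\theta_{p,j})$ may vary within a class, and the letters $(j,1-\theta_{p,j})$ never do. For each block of part $p$, independently draw a uniform base word $u$ and a uniform $j\in[k]$. Set
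$$S_1=\{u,\ \phi_{j,\theta_{p,j}}u\},\qquad S_2=\phi_{j_p,\,1-\theta_{p,j_p}}S_1.$$
The letter $(j_p,1-\theta_{p,j_p})$ is constant on each class and differs between the two. Take this letter, with value $1$, as the secret of part $p$. Give distinct labels $\iota$ to the blocks and fillers. By Lemma C.3, the population is $\infty$-collapsible with probability at least $0.999$.

**The split.** The probability that some block has both classes in the training set is at most $\frac n2(K/n)^2\le\frac12$. Fix a split for which this does not happen. Let $\mathcal U$ be the set of blocks with no training class, so that $|\mathcal U|\ge T-K\ge T/2$. Also fix the base words of the blocks in $\mathcal U$.

For a dissimilarity $s$, define
$$Q(s,\theta)=\frac1T\sum_{\text{blocks in }\mathcal U}\mathbb P_{j,j'}\Big[s\big(u,\phi_{j',1-\theta_{p,j'}}u\big)\le s\big(u,\phi_{j,\theta_{p,j}}u\big)\Big].$$
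Here $j$ and $j'$ are independent and uniform in $[k]$. In each term, $p$ and $u$ are the part and base word of the block, and words stand for their encodings in that block.

**A small output cannot encode $\theta$.** Replacing $\theta$ by $1-\theta$ and exchanging $j$ with $j'$ reverses each inequality. Hence $\mathbb E_\theta Q(s,\theta)\ge|\mathcal U|/(2T)\ge1/4$. Changing one of the $Pk$ bits of $\theta$ changes $Q$ by at most $2/(Pk)$. By McDiarmid's inequality, for each fixed $s$,
$$\mathbb P_\theta\big(Q(s,\theta)<1/8\big)\le e^{-Pk/128}.\tag{9}$$

The function $Q(s,\cdot)$ depends on $s$ only through the outcomes of the comparisons $s(x,y')\le s(x,y)$ on a fixed set of at most $T(2k+1)\le nd$ inputs. We count the possible patterns of outcomes.

For a learner of the first kind, their number is at most the number of possible outputs. For a learner of the second kind, let $\hat N$ be the bound on the width. We use the fact that $h$ polynomials of degree at most two in $v$ real variables have at most $(Ch)^v$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). There are thus at most $(Cnd)^{\hat Nd}$ activation patterns on our inputs. For each of them, every comparison is decided by the sign of a quadratic polynomial in the $\hat Nd$ weights, and there are at most $(nd)^3$ comparisons. This leaves at most $e^{C\hat Nd\log n}$ patterns of outcomes.

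Now $Pk\ge cNd^2/\log N$. If the constants in the theorem are small enough, both counts are at most $\frac12e^{Pk/128}$. By (9) and a union bound, with probability at least $1/2$ over $\theta$, every possible output $s$ has $Q(s,\theta)\ge1/8$.

**The learner cannot find $j_p$.** Given $\theta$, each training class of part $p$ has the form $\{w,\phi_{j,\theta_{p,j}}w\}$ with $w$ and $j$ independent and uniform, whatever the value of $j_p$. These classes lie in different blocks, so they are independent.

Condition further on $\theta$, on the training data and on the learner's randomness. This fixes $s$. The indices $j_p$, and the indices $j$ of the blocks in $\mathcal U$, remain independent and uniform. So the expected number of blocks in $\mathcal U$ with
$$s\big(u,\phi_{j_p,1-\theta_{p,j_p}}u\big)\le s\big(u,\phi_{j,\theta_{p,j}}u\big)$$
is $T\,Q(s,\theta)$. In each such block, the first class fails with probability at least $1/8$ over its samples and those of the second class.

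Altogether, the expected number of blocks whose first class is unseen and fails is at least
$$\frac12\cdot\frac12\cdot\frac T8\cdot\frac18=\frac T{256}.$$
Populations that are not collapsible contribute at most $T/1000$. Since $T\ge n/4$, some $\infty$-collapsible population has $\mathbb E\,\mathrm{Err}\ge c$. ∎
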